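\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limits to Learning Differential Graphs From Time-Dependent Data: The Sparse Difference Is Rougher Than the Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential graph of two stationary Gaussian time series is the support of the difference of their inverse power spectral densities (PSDs). Known error bounds for estimating this difference grow with its number $s$ of nonzero entries as $s$ or $s^{3/2}$, against $s^{1/2}$ for independent data. We show that part of the excess is unavoidable when temporal dependence is restricted one PSD entry at a time. Even for well-conditioned spectra, an entry of the difference can vary over frequency $s$ times faster than any PSD entry. For graphs of bounded degree and a large enough condition number, the worst factor is $\sqrt{s}\exp(\Theta(\sqrt{\ln s}))$. Three consequences follow for $\alpha$-H\"older entries, $0<\alpha\le1$, and records of length $n$. First, distinct matchings with edges of constant strength can generate identically distributed records when $n\le cs^{1/(2\alpha)}$, and this exponent is sharp. Second, the minimax Frobenius error is of order $s^{(\alpha+1)/(2\alpha+1)}n^{-\alpha/(2\alpha+1)}$. The group-lasso D-trace estimator attains it throughout the range of consistency, up to a logarithmic factor in that range. Third, for weak edges of peak strength $\nu$ and polynomially many nodes, the threshold for exact graph recovery is $n/\ln n\asymp s^{1/\alpha}\nu^{-2-1/\alpha}$. For bounded degree the factor $s^{1/\alpha}$ becomes $s^{1/(2\alpha)+o(1)}$.
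\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{graphical} model of a $p$-variate stationary Gaussian time series $\{x(t)\}$ has one node for each component series. Two nodes are joined when their series remain dependent given all the others. Let $S_x(f)=\sum_\tau R_x(\tau)e^{-\iota2\pi f\tau}$ be the power spectral density (PSD), where $R_x(\tau)=\E\{x(t+\tau)x^\top(t)\}$ and $\iota=\sqrt{-1}$. The edges are the off-diagonal entries of $S_x^{-1}(f)$ that do not vanish identically \cite{Dahlhaus}. Given a second series $\{y(t)\}$, the differential graph is the support of
\[
\Delta(f)=S_y^{-1}(f)-S_x^{-1}(f).
\]
It may have few entries, say $s$, although both individual graphs are dense.

Tugnait \cite{Tugnait} estimates $\Delta$ from two records of length $n$. He averages periodograms over $M$ bands of $K$ Fourier frequencies and minimizes a penalized D-trace loss. Treating the PSDs as constant on each band, he obtains a root-mean-square Frobenius error per band of order $s^{3/2}\sqrt{\ln p/K}$, provided $K\gtrsim s^2M^2\ln p$. Counting parameters suggests that the right power of $s$ is $1/2$.

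This paper determines how far the power can be lowered. The answer depends on how wide a band may be. The dependence assumption in \cite{Tugnait} concerns one pair of components at a time, so we let each PSD entry be H\"older continuous. It turns out that $\Delta$ does not inherit the H\"older constant of the PSDs. Many small variations in the dense part shared by the two series can add up to a large variation of $\Delta$. The frequency resolution must therefore become finer as $s$ grows, and every estimator pays for this.

\subsection{Related Work}
Direct estimation of a difference of precision matrices from i.i.d.\ data is studied in \cite{ZCL,Yuan}. When the $\ell_1$ norm of the difference is bounded, the minimax Frobenius rate is $\sqrt{s\ln p/n}$ \cite{ZMK}. For time series the closest papers are \cite{Tugnait} and those of Hellstern et al.\ \cite{HKHS,HKS}. In \cite{HKHS} an error of order $sn^{-1/3}$ is obtained at a fixed frequency, under geometrically decaying dependence. In \cite{HKS} a debiased D-trace estimator, based on sparse estimates of the inverse Hessian, is shown to be asymptotically normal. These are achievability results, and we know of no published minimax lower bound for differential graphs that reflects temporal dependence. For a single time series graph, upper bounds appear in \cite{Fiecas,Deb} and an information-theoretic lower bound in \cite{Hannak}.

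Several of our tools are borrowed. The link between a modulus of continuity and a minimax rate is due to \cite{DL}, and the testing arguments are standard \cite{Tsybakov}. The analysis of the penalized loss uses the cone argument of \cite{Negahban} and the block decomposition used in \cite{BRT}. Controlling Gaussian quadratic forms through the PSD follows \cite{BM,Deb}. Our debiasing step combines the Kronecker form of \cite{HKS} with the observation of \cite{JM} that an approximate inverse suffices. The flattening of rows by random signs in Sec.~\ref{tree} is from \cite{AC}.

\subsection{Our Contributions}
We find how sensitive a sparse inverse difference is to entrywise changes of the two matrices (Theorem 1). The answer is $s$ in Frobenius norm for every degree. For a single entry it is $s$ with hubs and $s^{1/2+o(1)}$ with bounded degree. We then derive matching lower and upper bounds for identifiability from a finite record (Theorem 2), for estimation (Theorem 3), and for graph recovery with weak edges (Theorem 4).

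The lower bounds cover all estimators, including those with the log-sum and SCAD penalties of \cite{Tugnait}. The upper bounds use convex programs and need neither incoherence nor sparsity of the individual graphs. All results concern the exact law of the time-domain records.

\subsection{Notation and Outline}
We write $[p]=\{1,\dots,p\}$ and $e_i$ for a coordinate vector. For a matrix $A$, the conjugate is $A^*$, the conjugate transpose is $A^H$, and $A_{ZT}$ is the submatrix with rows $Z$ and columns $T$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$. Also $\|A\|_1=\sum|A_{ij}|$ and $\|A\|_\infty=\max|A_{ij}|$.

Three numbers $\alpha\in(0,1]$, $B>0$ and $\kappa>1$ are fixed. Positive constants $c$ (small) and $C$ (large) depend only on them and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Throughout, $p\ge s\ge16$, $1\le d\le s$, $n\ge2$ and $\ell=\ln(pn)$.

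Sec.~\ref{model} gives the model and the estimators, Sec.~\ref{examples} the constructions, and Sec.~\ref{theory} the theorems. The proofs are in three appendices.

\section{System Model}\label{model}
We observe $\{x(t)\}_{t=1}^n$ and $\{y(t)\}_{t=1}^n$ from two independent, real, zero-mean, stationary Gaussian series.

\subsection{Model Assumptions}
Let $\mathcal P(s,d)$ be the set of PSD pairs with the following properties.
\begin{itemize}
\item[(B1)] $\|S(f)-S(g)\|_\infty\le B|f-g|^\alpha$ for all $f,g$ and $S\in\{S_x,S_y\}$.
\item[(B2)] $\kappa^{-1}I\preceq S(f)\preceq\kappa I$ for all $f$ and $S\in\{S_x,S_y\}$.
\item[(B3)] The set $\mathcal E=\{(i,j):\Delta_{ij}\not\equiv0\}$ has at most $s$ elements, with at most $d$ in each row.
\end{itemize}
Thus $d=s$ leaves the degree unrestricted. The subclass $\mathcal P(s,d,\nu)$ also requires $\max_f|\Delta_{ij}(f)|\ge\nu$ for all $(i,j)\in\mathcal E$.

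{\it Remark 1. Relation to the assumptions of \cite{Tugnait}}. There, each autocovariance entry is summable and the PSDs are constant over the Fourier frequencies of a band. A finite-sample statement about the records needs a quantitative condition as well. Indeed, take $S_x=I$ and $S_y(f)=I+\frac12\cos(2\pi nf)(e_1e_2^\top+e_2e_1^\top)$. This pair is constant on the Fourier grid and has $\Delta\ne0$ there, yet both records are white. We therefore read \cite{Tugnait} in the idealized model where the Fourier coefficients have their limiting law, and we use (B1) for the actual records.

For $\alpha>1/2$, (B1) implies summability by Bernstein's theorem \cite{Zygmund}. All our examples are Lipschitz in $f$, so their autocovariances are summable for every $\alpha$. The upper eigenvalue bound in (B2) is not assumed in \cite{Tugnait}. It makes our lower bounds stronger and is an extra hypothesis in our upper bounds. $\Box$

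One identity is used repeatedly. Let $\Delta=S_y^{-1}-S_x^{-1}$, so that $S_x\Delta S_y=S_x-S_y$. For arbitrary $S_x'=S_x+E_x$ and $S_y'=S_y+E_y$,
\begin{equation}\label{ident}
S_x'\Delta S_y'-S_x'+S_y'=E_x(\Delta S_y'-I)+(S_x\Delta+I)E_y .
\end{equation}

\subsection{Penalized D-Trace Loss}
We use the bands of \cite{Tugnait}. For $K=2m_t+1\le n/4$, put $h=K/n$, $M=\lfloor(n/2-m_t-1)/K\rfloor$ and $f_k=((k-1)K+m_t+1)/n$ for $k\in[M]$. Define
\[
z_x(f)=\frac1{\sqrt n}\sum_{t=1}^nx(t)e^{-\iota2\pi f(t-1)},\qquad
\hat S_{xk}=\frac1K\sum_{|l|\le m_t}z_x(f_k+l/n)\,z_x^H(f_k+l/n),
\]
and define $\hat S_{yk}$ likewise. For $\mathcal K\subseteq[M]$ and an array $\Theta=(\Theta_k)_{k\in\mathcal K}$ of complex $p\times p$ matrices, let $\Theta^{(ij)}=([\Theta_k]_{ij})_{k\in\mathcal K}$ and $\mathcal R(\Theta)=\sum_{i,j}\|\Theta^{(ij)}\|$. The group-lasso D-trace objective is
\begin{equation}\label{obj}
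\sum_{k\in\mathcal K}\Big\{\tr(\hat S_{xk}\Theta_k\hat S_{yk}\Theta_k^H)-2\,\mathrm{Re}\tr\big(\Theta_k(\hat S_{xk}-\hat S_{yk})\big)\Big\}+\lambda\mathcal R(\Theta).
\end{equation}
The Wirtinger gradient of the $k$th summand is $\mathcal G_k(\Theta_k)=\hat S_{xk}\Theta_k\hat S_{yk}-\hat S_{xk}+\hat S_{yk}$.

The estimator of \cite{Tugnait} is a minimizer $(\hat\Delta_k)$ with $\mathcal K=[M]$. Taking Hermitian parts, as is done there, cannot increase its error. For $f\in[0,1/2]$ we set $\hat\Delta(f)=\hat\Delta_k$, where $f_k$ is the nearest center. Each $f$ is within $2h$ of its center, and each center serves an interval of length at most $3h$.

\subsection{Debiasing}\label{debias}
For graph recovery we instead minimize (\ref{obj}) one band at a time, with $\mathcal K=\{k\}$, and correct the result. Let $\hat u_{ki}$ minimize
\begin{equation}\label{dir}
\tfrac12u^H\hat S_{xk}u-\mathrm{Re}\,u_i+\|u\|_1/s\quad\text{subject to}\quad\|u\|_1\le\kappa s,
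\end{equation}
and define $\hat v_{kj}$ in the same way from $\hat S_{yk}$ and $j$. The corrected estimate is
\begin{equation}\label{deb}
[\check\Delta_k]_{ij}=[\hat\Delta_k]_{ij}-\hat u_{ki}^H\,\mathcal G_k(\hat\Delta_k)\,\hat v_{kj}.
\end{equation}

\section{Three Examples}\label{examples}
Let $m$ be the largest power of two with $8m\le s$. Let $U$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$. Let $\gamma\le1/4$ be a sufficiently small positive constant, depending only on $\kappa$. Each example uses at most $s$ nodes and is padded with an identity block.

The first and third examples share one construction. Take $A\succeq I$ and two matrices $V_1,V_2$ of equal size, with as many rows as $A$. Put
\[
\bar A=\diag(A,A),\quad V=\gamma\diag(V_1,V_2),\quad W=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad G_\pm=I\pm\gamma W .
\]
Define $S_x=S_-$ and $S_y=S_+$ by
\begin{equation}\label{gadget}
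S_\pm=\begin{bmatrix}\bar A&VG_\pm\\G_\pm V^H&G_\pm+G_\pm V^H\bar A^{-1}VG_\pm\end{bmatrix}.
\end{equation}
The Schur complement of $\bar A$ is $G_\pm$. Hence
\[
S_\pm^{-1}=\begin{bmatrix}\bar A^{-1}+\bar A^{-1}VG_\pm V^H\bar A^{-1}&-\bar A^{-1}V\\-V^H\bar A^{-1}&G_\pm^{-1}\end{bmatrix}.
\]
The dense off-diagonal blocks are the same for both signs, so they cancel:
\begin{equation}\label{gdelta}
\Delta=\diag\left(2\gamma^3\begin{bmatrix}0&D^H\\D&0\end{bmatrix},\;-\frac{2\gamma}{1-\gamma^2}W\right),\qquad D=A^{-1}V_2V_1^HA^{-1}.
\end{equation}
If $\|V_1\|$ and $\|V_2\|$ are bounded by an absolute constant, then $\|S_\pm-\diag(\bar A,I)\|=O(\gamma)$.

\subsection{A Matching}\label{matching}
Take $A=I_m$, $V_1=U$ and $V_2=DU$. Here $\|D\|\le1$, and $D$ has at most one nonzero entry in each row and column. Then (B2) holds, and (\ref{gdelta}) is supported on a matching with at most $4m$ entries. We use two choices of $D$.

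{\it Unitary $D$}. Then $V^HV=\gamma^2I$, and $D$ enters (\ref{gadget}) only through the off-diagonal blocks. For two such matrices with the same support, and for either series,
\begin{equation}\label{flat}
\|S^D-S^{D'}\|_\infty\le m^{-1/2}\|D-D'\|_\infty,\qquad\|S^D-S^{D'}\|_F\le\|D-D'\|_F .
\end{equation}
A periodic $D(f)$ with $D(-f)=D^*(f)$ gives the PSDs of two real series.

{\it One variable edge}. Let $D=\phi e_1e_1^\top$ with $\phi\in[0,1]$. Then
\begin{equation}\label{oneedge}
S_\pm^\phi-S_\pm^0=\gamma\phi\,(e_{m+1}g_\pm^\top+g_\pm e_{m+1}^\top)+\gamma^2\phi^2g_\pm g_\pm^\top .
\end{equation}
Here $g_\pm$ vanishes on the first $2m$ nodes and equals $G_\pm[0\;\;e_1^\top U]^\top$ on the next $2m$. In particular, $\|g_\pm\|_\infty\le m^{-1/2}$.

\subsection{A Hub}\label{hub}
Let $u$ equal $m^{-1/2}$ on nodes $3,\dots,m+2$ and zero elsewhere. Let $b_\pm=e_2\pm e_1$ and $\Omega_\pm=I+\gamma(b_\pm u^\top+ub_\pm^\top)$. Add a weak factor with the same loadings to both series:
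\[
S_\pm^\phi=\Omega_\pm^{-1}+\gamma\phi\,uu^\top,\qquad\phi\in[0,1].
\]
Again (B2) holds. We have $\Omega_\pm u=u+\gamma b_\pm$ and $u^\top\Omega_\pm u=1$. With $\beta=\gamma\phi/(1+\gamma\phi)$, the Sherman--Morrison formula gives
\begin{equation}\label{hubdelta}
\Delta=2\gamma(1-\beta)(e_1u^\top+ue_1^\top)-2\gamma^2\beta\,(e_1e_2^\top+e_2e_1^\top).
\end{equation}
So a change of at most $1/m$ in each PSD entry creates the edge $\{1,2\}$ with constant strength.

By (\ref{gdelta}), (\ref{oneedge}) and (\ref{hubdelta}), both real families $S^\phi$ have the following properties. The parameters are $(d,w)=(1,\sqrt s)$ for the matching and $(d,w)=(s,s)$ for the hub.
\begin{itemize}
\item[(P1)] $\|S^\phi-S^{\phi'}\|_\infty\le C|\phi-\phi'|/w$.
\item[(P2)] $\|S^\phi-S^0\|\le C\phi$. For each series, the range of $S^\phi-S^0$ lies in a fixed real subspace of dimension two.
\item[(P3)] One edge is absent at $\phi=0$ and has modulus at least $c\phi$. The other edges have fixed positions and modulus at least $c\sqrt s/w$. The sparsity bounds in (B3) hold.
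\end{itemize}

\subsection{A Matching Coupled Through a Tree}\label{tree}
This example exceeds the factor $\sqrt s$ while keeping degree one. Let $\kappa\ge18$ and $m\ge8^4$. Let $r$ be the largest integer with $2\cdot4^{r^2}\le m^{1/4}$, so that $r\asymp\sqrt{\ln s}$. The complete $4^r$-ary tree of depth $r$ has $m_0\le m^{1/4}$ vertices.

Set $N_{ij}=2^{-r}$ if $i$ is a child of $j$, and $N_{ij}=0$ otherwise. Let $P$ be the coordinate projection onto the leaves. With $\rho=-4/9$, put
\[
D_0=\diag(\rho^{\,\mathrm{depth}(i)}),\qquad A=I+(I+3N)(I+3N)^\top .
\]
Then $N^\top N=I-P$, $D_0N=\rho ND_0$ and $I\preceq A\preceq17I$. Also,
\[
A=(2I+3N^\top)+N(3I+9N^\top)=(2I+3N)+(3I+9N)N^\top .
\]
Because $4+9\rho=0$,
\[
(2I+3N^\top)D_0(2I+3N)=4PD_0+6\rho ND_0+6\rho D_0N^\top .
\]
Therefore $AD_0A=4PD_0+NX+YN^\top$, where $\|X\|$ and $\|Y\|$ are bounded by absolute constants. Averaging with the transpose gives
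\[
AD_0A=F+F^\top,\qquad F=2PD_0+\tfrac12N(X+Y^\top).
\]
The norm of $F$ is bounded by an absolute constant, and every row of $F$ has norm at most $C2^{-r}$.

Let $U_0$ consist of $m_0$ rows of $U$, each multiplied by a sign. By Hoeffding's inequality and a union bound, some choice of signs gives $\|FU_0\|_\infty\le C2^{-r}\sqrt{\ln m/m}$. In (\ref{gadget}) take
\[
V_1=[\,U_0\;\;\phi FU_0\,],\qquad V_2=[\,\phi FU_0\;\;U_0\,],\qquad\phi\in\{0,1\}.
\]
Then (B2) holds and $V_2V_1^\top=\phi(F+F^\top)$, so $D=\phi D_0$. Thus $\Delta$ is supported on a matching with at most $6m$ entries. Its root entry changes by $2\gamma^3$ between $\phi=0$ and $\phi=1$.

The columns of $V_i$ have squared norm at most $Cm_0/m$. Hence $\|V_i^\top A^{-1}V_i\|_\infty\le Cm^{-3/4}\le C2^{-r}m^{-1/2}$, and
\begin{equation}\label{treebound}
\|S_\pm^1-S_\pm^0\|_\infty\le C2^{-r}\sqrt{\ln m/m}\le Cs^{-1/2}\exp(-c\sqrt{\ln s}).
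\end{equation}

\section{Theoretical Analysis}\label{theory}
Consider pairs of Hermitian $p\times p$ matrices with eigenvalues in $[\kappa^{-1},\kappa]$ whose inverse difference has at most $s$ nonzero entries, at most $d$ per row. For two distinct such pairs, with inverse differences $\Delta$ and $\Delta'$, let $\delta=\max\{\|S_x-S_x'\|_\infty,\|S_y-S_y'\|_\infty\}$. Taking suprema over the two pairs, define
\[
\omega_F(s,d)=\sup\frac{\|\Delta-\Delta'\|_F}{\delta},\qquad\omega_\infty(s,d)=\sup\frac{\|\Delta-\Delta'\|_\infty}{\delta}.
\]
Theorems 1 and 2 are proved in Appendix~\ref{appA}.

{\it Theorem 1}. (i) $\omega_F(s,d)\asymp s$ for every $d$.

(ii) $\omega_\infty(s,s)\asymp s$.

(iii) For every $d$,
\[
c\sqrt s\le\omega_\infty(s,d)\le Cd^2\sqrt s\,\exp\sqrt{\ln(2s)\ln(3\kappa^4d)} .
\]
If $\kappa\ge18$, then also $\omega_\infty(s,d)\ge c\sqrt s\exp(c\sqrt{\ln s})$.

{\it Remark 2. Both spectra must vary}. Suppose $S_x=S_x'$, and put $\Gamma=\Delta-\Delta'$. Then $S_y\Gamma S_y'=S_y'-S_y$, so
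\[
\kappa^{-2}\|\Gamma\|_F^2\le\tr(\Gamma S_y\Gamma S_y')\le\sqrt{2s}\,\delta\|\Gamma\|_F .
\]
The factor in (i) then drops to $\sqrt s$. This covers a known baseline, and also a single sparse graph ($S_x=I$). The extra $\sqrt s$ is thus specific to the differential problem with an unknown shared part. $\Box$

We next ask when a record determines the graph at all.

{\it Theorem 2}. (i) If $n\le cs^{1/(2\alpha)}$, then $\mathcal P(s,1)$ contains $m!$ pairs, with $m>s/16$, that have distinct differential graphs and identically distributed records. Every edge has modulus at least $c$ at every frequency.

(ii) If two pairs in $\mathcal P(s,d)$ have identically distributed records, then $\sup_f\|\Delta(f)-\Delta'(f)\|_\infty\le C\omega_\infty(s,d)\,n^{-\alpha}$.

Fix $d$ and a small $\nu$. Then the shortest record whose law determines the graph on $\mathcal P(s,d,\nu)$ has length $s^{1/(2\alpha)+o(1)}$. In the range of part (i), no number of independent repetitions of the experiment helps.

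We now turn to estimation and graph recovery. Part (i) of each of the next two theorems is proved in Appendix~\ref{appB}, and part (ii) in Appendix~\ref{appC}. Put $L_n=(sn)^{1/(2\alpha+1)}$.

{\it Theorem 3}. (i) For every estimator $\hat\Delta$ there is a pair in $\mathcal P(s,1)$ for which, with probability at least $1/4$,
\[
\int_0^{1/2}\|\hat\Delta(f)-\Delta(f)\|_F^2\,df\ge c\,s\min\{1,L_n/n\}.
\]
This holds even if the estimator is told the differential graph.

(ii) Suppose $K\ge Cs\ell$ and $sh^\alpha\le c$. Let $\mathcal K=[M]$ and $\lambda=C\big(\sqrt{(M+\ell)/K}+\sqrt{Ms}\,h^\alpha\big)$. For every pair in $\mathcal P(s,s)$, with probability at least $1-1/(pn)$, the objective (\ref{obj}) has a minimizer and every minimizer satisfies
\begin{equation}\label{upper}
\int_0^{1/2}\|\hat\Delta(f)-\Delta(f)\|_F^2\,df\le C\Big(\frac sK+\frac{s\ell}{n}+s^2\Big(\frac Kn\Big)^{2\alpha}\Big).
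\end{equation}

{\it Remark 3. Minimax rate}. Suppose $\ell\le L_n$ and $sL_n\ell\le cn$. Then $K\asymp n/L_n$ is admissible, and the two parts match. The minimax squared error is of order
\[
sL_n/n=s^{\frac{2\alpha+2}{2\alpha+1}}\,n^{-\frac{2\alpha}{2\alpha+1}} .
\]
The stochastic term $s^3\ln p/K$ of \cite{Tugnait} improves to $s/K$, and the condition $K\gtrsim s^2M^2\ln p$ improves to $K\gtrsim s\ell$. The last term of (\ref{upper}) is absent from the idealized model, and part (i) shows that its factor $s^2$ cannot be reduced.

Consistency requires $n/s^{1+1/\alpha}\to\infty$, and this suffices up to a power of $\ell$. The critical record length is $s^2$ for Lipschitz entries, where the error is $s^{2/3}n^{-1/3}$. It is $s^3$ at $\alpha=1/2$, the boundary for summable autocovariances. $\Box$

For graph recovery, define
\[
\nu_n(w,l)=w^{1/(2\alpha+1)}(l/n)^{\alpha/(2\alpha+1)} .
\]

{\it Theorem 4}. (i) Let $(d,w)$ be $(1,\sqrt s)$ or $(s,s)$. If $\nu\le c\min\{\nu_n(w,\ln n),\sqrt s/w\}$, then every estimator of $\mathcal E$ errs with probability at least $1/3$ for some pair in $\mathcal P(s,d,\nu)$.

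(ii) Let $\omega_\infty(s,d)\le\omega\le Cs$, put $\xi=\nu_n(\omega,\ell)$, and suppose $\xi\le cs^{-4}$. In Sec.~\ref{debias}, take $\lambda=C\xi$ and let $K$ be the least odd integer not below $\ell/\xi^2$. There is a constant $C_1$ such that, if $\nu\ge3C_1\xi$,
\[
\big\{(i,j):\max_k|[\check\Delta_k]_{ij}|>C_1\xi\big\}=\mathcal E
\]
with probability at least $1-1/(pn)$, for every pair in $\mathcal P(s,d,\nu)$.

{\it Remark 4. Recovery threshold}. Let $p$ be polynomial in $n$, so that $\ell\asymp\ln n$, and let $\nu\le cs^{-4}$. By Theorems 1 and 4, the threshold for unrestricted degree is
\[
n/\ln n\asymp s^{1/\alpha}\,\nu^{-2-1/\alpha}.
\]
For bounded degree, $s^{1/\alpha}$ is replaced by $s^{1/(2\alpha)+o(1)}$. Even for a matching, the required length grows polynomially with the number of changed edges. $\Box$

\section{Conclusion}
Entrywise smoothness of two dense spectra passes to their sparse inverse difference only at a cost polynomial in $s$. We determined this cost and the resulting limits on identifiability, estimation and graph recovery. With suitable bands, the group-lasso D-trace estimator is minimax optimal for estimation, and its error grows faster than $\sqrt s$.

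Some cases remain open. The bounds of Theorem 4 are matched only for $\nu\le cs^{-4}$, and for bounded degree only up to $s^{o(1)}$. We have not determined $\omega_\infty$ for intermediate degrees or treated $\alpha>1$. In particular, the lower bounds do not apply under the geometric decay assumed in \cite{HKHS}. Our tuning also uses the parameters of the class.

\appendices
\section{Proofs of Theorems 1 and 2}\label{appA}
{\it Proof of Theorem 1}. We begin with the lower bounds. In Sec.~\ref{matching}, compare $D=I$ with $D=-I$. Then $\delta\le2/\sqrt m$ by (\ref{flat}), while $\|\Delta-\Delta'\|_F\ge c\sqrt m$. Hence $\omega_F(s,1)\ge cs$. Properties (P1) and (P3) give $\omega_\infty(s,s)\ge cs$ and $\omega_\infty(s,1)\ge c\sqrt s$. The last claim of (iii) follows from (\ref{treebound}) when $m\ge8^4$, and by reducing $c$ otherwise.

For the upper bounds, let $\Gamma=\Delta-\Delta'$. Let $T$ index the rows in which $\Delta$ or $\Delta'$ is nonzero, so that $|T|\le2s$. Restricting $S_x\Delta S_y=S_x-S_y$ to $T\times T$ gives
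\[
\Delta_{TT}=(S_{y,TT})^{-1}-(S_{x,TT})^{-1},
\]
and similarly for $\Delta'$. On Hermitian matrices $\succeq\kappa^{-1}I$, inversion is $\kappa^2$-Lipschitz in Frobenius norm. Thus $\|\Gamma\|_F\le4\kappa^2s\delta$, which completes (i) and (ii).

For (iii), note that the left side of (\ref{ident}) equals $S_x'\Gamma S_y'$. Let $Z\subseteq T$. The columns of $\Delta S_y'-I$ and the rows of $S_x\Delta+I$ indexed by $Z$ are supported on $T$. Both matrices have norm at most $2\kappa^2$. Therefore
\begin{equation}\label{rowbound}
\|[S_x'\Gamma S_y']_{ZZ}\|_F\le4\kappa^2\sqrt{2s|Z|}\,\delta .
\end{equation}

For $\theta>0$, let $Z=Z(\theta)$ index the rows of $\Gamma$ that contain an entry of modulus above $\theta$. Since $\Gamma$ is Hermitian, all such entries lie in $Z\times Z$. Obtain $\Gamma_1$ from $\Gamma$ by setting that block to zero. It has at most $2d$ entries per row and column, so $\|\Gamma_1\|\le2d\theta$. For nonempty $Z$ we have $\Gamma_{ZZ}=Q_0-Q_1$, where
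\[
Q_0=(S_{x,ZZ}')^{-1}[S_x'\Gamma S_y']_{ZZ}(S_{y,ZZ}')^{-1},\qquad
Q_1=(S_{x,ZZ}')^{-1}[S_x'\Gamma_1S_y']_{ZZ}(S_{y,ZZ}')^{-1}.
\]
Put $\eta=6\kappa^4\sqrt s\,\delta$ and $b=3\kappa^4d$. Then $\|Q_0\|_F\le\eta\sqrt{|Z|}$ by (\ref{rowbound}), and $\|Q_1\|\le2\kappa^4d\theta$. Wherever $|\Gamma_{ij}|>b\theta$, we must have $|[Q_0]_{ij}|>\theta$. Counting rows gives
\[
|Z(b\theta)|\le(\eta/\theta)^2\,|Z(\theta)| .
\]
Apply this with $\theta=\eta,b\eta,\dots,b^{J-1}\eta$ to get $|Z(b^J\eta)|\le2s\,b^{-J(J-1)}$. The right side is below one for $J=\lceil\sqrt{\ln(2s)/\ln b}\,\rceil+1$. Hence
\[
\|\Gamma\|_\infty\le b^J\eta\le b^2\eta\exp\sqrt{\ln(2s)\ln b}.\qquad\blacksquare
\]

{\it Proof of Theorem 2}. (i) In Sec.~\ref{matching} take $D(f)=e^{-\iota2\pi nf}\Pi$, where $\Pi$ is any $m\times m$ permutation matrix. By (\ref{flat}),
\[
\|S(f)-S(g)\|_\infty\le m^{-1/2}\min\{2,2\pi n|f-g|\}\le2\pi m^{-1/2}n^\alpha|f-g|^\alpha .
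\]
So (B1) holds when $n\le cs^{1/(2\alpha)}$. By (\ref{gdelta}), the graph determines $\Pi$ and every edge has modulus at least $2\gamma^3$. In (\ref{gadget}), $\Pi$ affects only the autocovariances at lags $\pm n$. A record of length $n$ involves only lags $|\tau|<n$.

(ii) For either series, the difference $E$ of the two PSDs has zero Fourier coefficients for $|\tau|<n$. Let $\mathcal J$ be a Jackson kernel of degree below $n$ \cite{Zygmund}. It is nonnegative, has integral one, and satisfies $\int_{-1/2}^{1/2}|t|\mathcal J(t)\,dt\le C/n$. Since $E*\mathcal J=0$, (B1) and Jensen's inequality give
\[
\|E(f)\|_\infty=\|E(f)-(E*\mathcal J)(f)\|_\infty\le Cn^{-\alpha}.
\]
Now apply the definition of $\omega_\infty$ at each $f$. $\blacksquare$

\section{Proofs of the Lower Bounds in Theorems 3 and 4}\label{appB}
The covariance of a record is the block Toeplitz matrix generated by its PSD. This map preserves the semidefinite order. By Parseval's identity, its squared Frobenius norm is at most $n\int_0^1\|S\|_F^2\,df$. The Gaussian Kullback--Leibler formula and (B2) therefore give, for the records of two PSDs,
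\begin{equation}\label{kl}
\mathrm{KL}\le Cn\int_0^1\|S(f)-S'(f)\|_F^2\,df .
\end{equation}

Divide $[0,1/2]$ into $J$ equal intervals $I_j$. Let $\psi_j$ be the tent function of height one on $I_j$, extended to be even and $1$-periodic. Then $\int_0^1\psi_j=1/(2J)$. Any sum of distinct tents, extended from $[0,1/2]$ evenly or oddly, is bounded by one and is $4J$-Lipschitz. Its $\alpha$-H\"older constant is thus at most $4J^\alpha$.

{\it Proof of Theorem 3(i)}. Let $J=\lceil L_n\rceil$ and $a=c_0\min\{1,\sqrt sJ^{-\alpha}\}$, with $c_0$ small. For $\epsilon\in\{0,1\}^{m\times J}$, let $\theta_i$ be the odd periodic function that equals $a\sum_j\epsilon_{ij}\psi_j$ on $[0,1/2]$. Use $D(f)=\diag(e^{\iota\theta_i(f)})$ in Sec.~\ref{matching}. By (\ref{flat}), the H\"older constant is at most $4aJ^\alpha/\sqrt m\le B$. All these pairs lie in $\mathcal P(s,1)$ and have the same graph.

If $\epsilon$ and $\epsilon'$ differ in one bit, (\ref{flat}) and (\ref{kl}) bound the divergence of the joint records by $Cna^2/J\le Cc_0^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under the uniform prior, any guess of a bit is therefore wrong with probability at least $3/8$. It follows that at least $mJ/8$ guesses are wrong with probability at least $2/7$.

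On $I_j$, the entry $2\gamma^3D_{ii}$ of $\Delta$ is one of two functions, at squared $L^2(I_j)$ distance at least $ca^2/J$. Guess $\epsilon_{ij}$ by choosing the function nearer to the corresponding entry of $\hat\Delta$. Each wrong guess contributes at least $ca^2/J$ to the loss. With probability at least $2/7$, the loss is thus at least $cma^2\ge cs\min\{1,L_n/n\}$. This then holds for some fixed $\epsilon$. $\blacksquare$

{\it Proof of Theorem 4(i)}. Use the family with properties (P1)--(P3). Let
\[
J=\lceil(w^2n/\ln n)^{1/(2\alpha+1)}\rceil,\qquad a=c_0\min\{1,wJ^{-\alpha}\}.
\]
Let $P_0$ be the law of the records for $\phi\equiv0$, and $P_j$ the law for $\phi=a\psi_j(f)$. By (P1), condition (B1) holds for small $c_0$. Since $wJ^{-\alpha}\ge\nu_n(w,\ln n)/2$, (P3) places all these pairs in $\mathcal P(s,d,\nu)$. The pairs with $j\ge1$ share a graph, which differs from that of $P_0$.

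Stack the two series and whiten them under $P_0$. This uses a constant matrix, because the data are i.i.d.\ under $P_0$. The covariance under $P_j$ becomes $I+H_j$. By (P2),
\[
-\bar H_j\preceq H_j\preceq\bar H_j,\qquad\bar H_j=Ca\,\mathcal T(\psi_j)\otimes\Pi_0 .
\]
Here $\mathcal T(\psi_j)$ is the $n\times n$ Toeplitz matrix of $\psi_j$, and $\Pi_0$ is a fixed orthogonal projection of rank at most four. We have $\|\sum_j\bar H_j\|\le Ca\le1/2$ and $\tr\bar H_j\le Can/J$. So the nonnegative numbers $t_{jk}=\tr(\bar H_j\bar H_k)$ satisfy
\[
\sum_kt_{jk}\le t:=Ca^2n/J\le Cc_0^2\ln n .
\]

A Gaussian integral gives $\int dP_j\,dP_k/dP_0=\det(I-H_jH_k)^{-1/2}$. Write $H_j=\bar H_j^{1/2}O_j\bar H_j^{1/2}$ with $\|O_j\|\le1$, and put $Y=\bar H_j^{1/2}\bar H_k^{1/2}$. The eigenvalues of $H_jH_k$ are those of $O_jYO_kY^\top$. Each has modulus at most $1/4$. The sum of their moduli is at most the nuclear norm of this product, hence at most $\|Y\|_F^2=t_{jk}$. The integral is therefore at most $e^{t_{jk}}$.

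For $\bar P=J^{-1}\sum_{j\ge1}P_j$, we obtain
\[
\chi^2(\bar P,P_0)\le J^{-2}\sum_{j,k}(e^{t_{jk}}-1)\le te^t/J\le1/4 .
\]
The last step holds for small $c_0$ because $J\ge(n/\ln n)^{1/3}$. The total variation distance is then at most $1/4$. Any test of $P_0$ against $\bar P$ has an error probability of at least $3/8$, and the claim follows. $\blacksquare$

\section{Technical Lemmas and Proofs of the Upper Bounds in Theorems 3 and 4}\label{appC}
Write $S_{xk}=S_x(f_k)$, $\Delta_k=\Delta(f_k)$, $\hat E_{xk}=\hat S_{xk}-S_{xk}$ and $N_{xk}=\hat S_{xk}-\E\hat S_{xk}$. The same notation, and Lemmas 1 and 2, apply to $y$.

{\it Lemma 1}. Let $K\ge\ell$. There is a probability measure $\mu$, depending only on $n$ and $K$, such that $\E\hat S_{xk}=\int S_x(f_k+t)\,\mu(dt)$ and
\[
\int|t|^\alpha d\mu\le Ch^\alpha,\qquad\int|t|^{2\alpha}d\mu\le C(h^{2\alpha}+\ell/K).
\]
In particular, $\|\E\hat E_{xk}\|_\infty\le Ch^\alpha$.

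{\it Proof}. The mean periodogram is the PSD convolved with the Fej\'er kernel. So $\mu$ is the law of $t_1+t_2$, where $|t_1|\le h$ and $t_2$ has the Fej\'er density on $[-1/2,1/2]$. That density is at most $\min\{n,1/(4nt^2)\}$, whence $\E|t_2|\le C\ln n/n\le Ch$. Jensen's inequality gives the first bound, and also the second when $\alpha\le1/2$. For $\alpha>1/2$, use $|t_1+t_2|^{2\alpha}\le2(h^{2\alpha}+|t_2|)$. $\blacksquare$

{\it Lemma 2}. Let $\mathcal K\subseteq[M]$ be nonempty, and let $u_k,v_k$ be deterministic vectors of norm at most one. If $\max\{2,\ln|\mathcal K|\}\le q\le K$, then with probability at least $1-e^{-q}$,
\[
\sum_{k\in\mathcal K}|u_k^HN_{xk}v_k|^2\le C(|\mathcal K|+q)/K .
\]

{\it Proof}. Let $X$ be the $n\times p$ data matrix. Its entries have joint covariance $\preceq\kappa I$. We have $\hat S_{xk}=X^\top P_kX$, where the matrices $KP_k$ are mutually orthogonal projections of rank $K$. We use Gaussian concentration \cite{BLM} in the following form: a nonnegative $L$-Lipschitz function $\varphi$ of $X$ satisfies $\|\varphi\|_{L^q}\le\E\varphi+CL\sqrt q$.

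Let $X'$ be an independent copy of $X$, and put $\mathcal A(X,X')=(u_k^HX^\top P_kX'v_k)_{k\in\mathcal K}$. With $X_\pm=(X\pm X')/\sqrt2$,
\[
\mathcal A(X,X)-\mathcal A(X',X')=\mathcal A(X_+,X_-)+\mathcal A(X_-,X_+).
\]
The pair $(X_+,X_-)$ has the law of $(X,X')$. By Jensen's inequality, the $L^q$ norm of $\|\mathcal A(X,X)-\E\mathcal A(X,X)\|$ is at most twice that of $\|\mathcal A(X,X')\|$.

Condition on $X$, and let $\Lambda=\max_{k\in\mathcal K}\|P_k^{1/2}Xu_k\|$. By the Cauchy--Schwarz inequality,
\[
\|\mathcal A(X,X')\|^2\le\Lambda^2\sum_k\|P_k^{1/2}X'\|_F^2\le\Lambda^2\|X'\|_F^2/K .
\]
So $\|\mathcal A(X,\cdot)\|$ is $\Lambda/\sqrt K$-Lipschitz. Its conditional second moment is at most $\kappa\sum_k\|P_kXu_k\|^2\le\kappa\Lambda^2|\mathcal K|/K$. Its conditional $L^q$ norm is therefore at most $C\Lambda\sqrt{(|\mathcal K|+q)/K}$.

Each $\|P_k^{1/2}Xu_k\|$ has second moment at most $\kappa$ and is $K^{-1/2}$-Lipschitz. Hence $\|\Lambda\|_{L^q}\le C|\mathcal K|^{1/q}(1+\sqrt{q/K})\le C$. Markov's inequality finishes the proof. $\blacksquare$

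{\it Lemma 3}. Suppose $K\ge Cs\ell$ and $sh^\alpha\le c$. Fix a nonempty $\mathcal K\subseteq[M]$, and let
\[
\lambda\ge C\big(\sqrt{(|\mathcal K|+\ell)/K}+\sqrt{|\mathcal K|s}\,h^\alpha\big).
\]
With probability at least $1-(pn)^{-3}$, (\ref{obj}) has a minimizer, and the error $\Gamma=(\hat\Delta_k-\Delta_k)_{k\in\mathcal K}$ of every minimizer satisfies
\[
\|\Gamma\|_F\le C\sqrt s\,\lambda,\qquad\mathcal R(\Gamma)\le Cs\lambda .
\]
Here $\|\Gamma\|_F^2=\sum_k\|\Gamma_k\|_F^2$.

{\it Proof}. {\it Submatrices}. Take a $1/4$-net of the complex unit sphere on each set of $s$ coordinates. These nets have at most $(81p)^s$ points in total. Apply Lemma 2 to single bands and pairs of net points, with $q=Cs\ell$, and add the bias from Lemma 1. For each series, with probability at least $1-(pn)^{-4}$, every $s\times s$ submatrix of every $\hat E_k$ has operator norm at most
\begin{equation}\label{sub}
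\varepsilon:=C\big(\sqrt{s\ell/K}+sh^\alpha\big)\le1/(150\kappa^3).
\end{equation}

{\it Gradient}. Let $G=(\mathcal G_k(\Delta_k))_{k\in\mathcal K}$. By (\ref{ident}),
\[
[G_k]_{ij}=e_i^\top\hat E_{xk}v_k+u_k^H\hat E_{yk}e_j,\qquad v_k=(\Delta_k\hat S_{yk}-I)e_j,\quad u_k=(\Delta_kS_{xk}+I)e_i .
\]
Both vectors have at most $s+1$ nonzero entries. The vector $u_k$ is deterministic and has norm at most $C$. The vector $v_k$ depends only on $y$, and has norm at most $C$ when (\ref{sub}) holds for $y$. By Lemma 1, the bias parts contribute at most $C\sqrt s\,h^\alpha$ to each entry. For the centered parts apply Lemma 2 with $q=8\ell$, conditioning on $y$ in the first term. After a union bound, both (\ref{sub}) and $\max_{i,j}\|G^{(ij)}\|\le\lambda/4$ hold with the stated probability.

{\it Cone}. Consider any $\Gamma$ for which (\ref{obj}) at $(\Delta_k+\Gamma_k)$ does not exceed its value at $(\Delta_k)$. Put $Q(\Gamma)=\sum_k\tr(\Gamma_k^H\hat S_{xk}\Gamma_k\hat S_{yk})\ge0$. Expanding the objective and using the gradient bound gives
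\begin{equation}\label{basic}
Q(\Gamma)+\tfrac\lambda2\mathcal R(\Gamma_{\mathcal E^c})\le\tfrac{3\lambda}2\mathcal R(\Gamma_{\mathcal E})\le\tfrac{3\lambda}2\sqrt s\,\|\Gamma\|_F .
\end{equation}
Consequently $\mathcal R(\Gamma)\le4\sqrt s\,\|\Gamma\|_F$.

{\it Curvature}. Sort the groups $\Gamma^{(ij)}$ by decreasing norm, and split them into consecutive blocks $\Gamma^a$ of $s$ groups. Then
\[
\sum_a\|\Gamma^a\|_F\le\|\Gamma\|_F+\mathcal R(\Gamma)/\sqrt s\le5\|\Gamma\|_F .
\]
Each block meets at most $s$ rows and $s$ columns. By (\ref{sub}), replacing the estimated PSDs by the true ones changes the term of $Q$ that pairs $\Gamma^a$ with $\Gamma^b$ by at most $3\kappa\varepsilon\|\Gamma^a\|_F\|\Gamma^b\|_F$. Therefore
\[
Q(\Gamma)\ge(\kappa^{-2}-75\kappa\varepsilon)\|\Gamma\|_F^2\ge\tfrac12\kappa^{-2}\|\Gamma\|_F^2 .
\]
Together with (\ref{basic}), this gives both bounds. It also shows that a nonempty sublevel set of (\ref{obj}) is bounded, so a minimizer exists. $\blacksquare$

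{\it Proof of Theorem 3(ii)}. By Theorem 1(i) and (B1), $\|\Delta(f)-\Delta_k\|_F\le Csh^\alpha$ when $f_k$ is the center nearest to $f$. By Lemma 3, the integral is at most $Chs\lambda^2+Cs^2h^{2\alpha}$. Since $Mh\le1/2$, this gives (\ref{upper}). $\blacksquare$

{\it Proof of Theorem 4(ii)}. Since $\xi^{2\alpha+1}=\omega(\ell/n)^\alpha$, the choice of $K$ gives $\sqrt{\ell/K}\le\xi$ and $\omega h^\alpha\le2\xi$. Also $\omega\ge c\sqrt s$ by Theorem 1. So Lemma 3 applies to each single band with $\lambda=C\xi$. We shall prove
\begin{equation}\label{sup}
\max_k\|\check\Delta_k-\Delta_k\|_\infty\le C\xi .
\end{equation}
This suffices. Indeed, $\|\Delta(f)-\Delta_k\|_\infty\le C\omega h^\alpha\le C\xi$ at the nearest center, and $|\Delta_{ij}(f)|$ is even in $f$. The test statistic is therefore at most $C\xi$ off $\mathcal E$ and at least $\nu-C\xi$ on $\mathcal E$.

{\it Population directions}. Fix $k,i,j$ and drop the subscript $k$. Let $\Phi$ be the objective in (\ref{dir}) with $S_x$ in place of $\hat S_x$, and let $u$ be its unconstrained minimizer. Define $v$ likewise from $S_y$ and $j$. The residual $g=e_i-S_xu$ satisfies $\|g\|_\infty\le1/s$, with $g_l=u_l/(s|u_l|)$ wherever $u_l\ne0$. Hence $u^HS_xu+\|u\|_1/s=\mathrm{Re}\,u_i$. This gives $\|u\|\le\kappa$ and $\|u\|_1\le\kappa s$. The same bounds hold for $v$.

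Put $\mathcal L(E_x,E_y)=E_x(\Delta S_y-I)+(S_x\Delta+I)E_y$ and $\Gamma=\hat\Delta-\Delta$. Use Lemma 1, Lemma 2 with $q=8\ell$, and Lemma 3. With probability at least $1-1/(pn)$, for all $k,i,j$,
\begin{equation}\label{events}
\|\Gamma\|_1\le Cs\xi,\qquad\|\hat E_x\|_\infty+\|\hat E_y\|_\infty\le C\xi,\qquad|u^H\mathcal L(N_x,N_y)v|\le C\xi .
\end{equation}
We work on this event.

{\it Estimated directions}. Let $w=\hat u-u$ and $Z=\{l:|g_l|>1/(2s)\}$. The set $Z$ contains the support of $u$. Since $\|g\|\le1+\kappa^2$, we have $|Z|\le Cs^2$. The optimality conditions for $u$ give the first inequality below. The second holds because $\hat u$ solves (\ref{dir}), for which $u$ is feasible:
\[
\frac{\|w\|^2}{2\kappa}+\frac{\|w_{Z^c}\|_1}{2s}\le\Phi(\hat u)-\Phi(u)\le\tfrac12\big(u^H\hat E_xu-\hat u^H\hat E_x\hat u\big)\le Cs\xi\|w\|_1 .
\]
Thus $\|w\|_1\le Cs\|w\|+Cs^2\xi\|w\|_1$. As $s^2\xi$ is small, we get $\|w\|_1\le Cs\|w\|\le Cs\sqrt{s\xi\|w\|_1}$. Hence $\|\hat u-u\|_1\le Cs^3\xi$, and the same holds for $\hat v-v$.

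The optimality conditions for (\ref{obj}) give $\|\mathcal G(\hat\Delta)\|_\infty\le\lambda/2$. So replacing $\hat u,\hat v$ by $u,v$ in (\ref{deb}) changes it by at most $Cs^4\xi^2\le C\xi$. After this replacement, the error of (\ref{deb}) equals
\[
\big[\Gamma_{ij}-(\hat S_xu)^H\Gamma(\hat S_yv)\big]-u^H\mathcal G(\Delta)v .
\]
Both $\|\hat S_xu-e_i\|_\infty$ and $\|\hat S_yv-e_j\|_\infty$ are at most $1/s+Cs\xi\le C/s$. The bracket is thus at most $C\|\Gamma\|_1/s\le C\xi$ in modulus.

By (\ref{ident}),
\[
\mathcal G(\Delta)=\mathcal L(N_x,N_y)+\hat E_x\Delta\hat E_y+\mathcal L(\E\hat E_x,\E\hat E_y).
\]
Between $u^H$ and $v$, the first term is controlled by (\ref{events}). The second is at most $C\|u\|_1\|v\|_1\|\Delta\|_1\xi^2\le Cs^3\xi^2\le C\xi$.

{\it Smoothing bias}. It remains to bound the third term. For $f=f_k+t$, write $E_x(t)=S_x(f)-S_x$, $E_y(t)=S_y(f)-S_y$ and $\Gamma(t)=\Delta-\Delta(f)$. By (\ref{ident}),
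\begin{equation}\label{tangent}
\mathcal L(E_x(t),E_y(t))=S_x(f)\Gamma(t)S_y(f)-E_x(t)\Delta E_y(t).
\end{equation}
The definition of $\omega_\infty$ gives $\|\Gamma(t)\|_\infty\le B\omega|t|^\alpha$, and (B3) gives $\|\Gamma(t)\|_1\le s\|\Gamma(t)\|_\infty$. Moreover,
\[
\|S_x(f)u-e_i\|_\infty+\|S_y(f)v-e_j\|_\infty\le C\min\{1,\;1/s+s|t|^\alpha\}.
\]
Substituting in (\ref{tangent}) and using $\omega\le Cs$, we find
\[
|u^H\mathcal L(E_x(t),E_y(t))v|\le C\omega|t|^\alpha+Cs^3|t|^{2\alpha}.
\]
The map $\mathcal L$ is linear, so we may integrate against the measure $\mu$ of Lemma 1. This yields
\[
|u^H\mathcal L(\E\hat E_x,\E\hat E_y)v|\le C\omega h^\alpha+Cs^3(h^{2\alpha}+\ell/K)\le C\xi+Cs^3\xi^2\le C\xi ,
\]
which proves (\ref{sup}). $\blacksquare$

\end{document}
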